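# BEYOND HORSESHOES: THE PLOTS THAT LOCAL KERNELS PRODUCE FROM POINTS ON A LINE

Claude

*Autonomous unpublished manuscript*

Diaconis, Goel and Holmes showed that multidimensional scaling (MDS) with an exponential kernel bends equally spaced points into a horseshoe. We determine how far equal spacing can be relaxed. Take $n$ points in the unit interval and a smooth, rapidly decaying kernel of bandwidth $1/\theta$, where $1\ll\theta\ll n$, and let the gaps between the points have relative errors at most $\delta$. The horseshoe persists if $\delta\theta^2\to0$, and the limiting plot lies on a curve if $\delta\theta^2$ is bounded. If $\delta\theta^2\to\infty$, then *every* planar distribution with mean zero and identity covariance is a limiting plot of the two leading normalized eigenvectors. For the exponential kernel we also give an explicit finite version. We prove for this kernel that, whatever the spacing, no limiting plot has a density if $\theta$ is bounded or if three eigenvectors are plotted.

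*Key words and phrases.* Horseshoes, multidimensional scaling, kernel principal components, inverse eigenvector problems, total positivity.

## 1. Introduction.

Horseshoes in MDS are commonly attributed to two causes acting together: the data have a latent order, and only small distances are measured accurately. Diaconis, Goel and Holmes (2008) made this explanation rigorous in a model of roll call voting. Their legislators sit at the points $i/n$, and their dissimilarity is $1-e^{-|x-y|}$. They regard equal spacing as the simplest assumption consistent with their data, and they close by suggesting that total positivity may account for horseshoes in general. De Leeuw (2007) pursued this suggestion for totally positive Toeplitz matrices.

In this paper we show that latent order, local information and total positivity together put no restriction on the shape of a two-dimensional MDS plot. With the exponential kernel and a small bandwidth, points on a line can approximate a Gaussian cloud, a filled disk or any other standardized scatterplot. The points can be so evenly spaced that the ratio of the largest gap to the smallest tends to one. We find the order of magnitude of the irregularity that is needed, and we show that the third eigenvector cannot be prescribed in the same way.

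There is related work on both sides of the question. Recanati, Kerdreux and d'Aspremont (2018) study the curves traced by Laplacian embeddings of ordered data, with exact results for circulant matrices. Shi, Belkin and Yu (2009) show that the leading eigenvectors of a kernel matrix can concentrate on single components of a well separated mixture. Coifman and Lafon (2006) show how a sampling density enters kernel methods as a Schrödinger potential. To our knowledge, the set of attainable MDS plots has not been determined before.

Section 1.1 fixes notation. Section 2 describes the positions we allow and gives the algebra behind the examples. Section 3 states the main results, and Section 4 relates them to voting data. The longer proofs are in the Appendix.

### 1.1. *Multidimensional scaling with a local kernel.*

Call $k:[0,\infty)\to[0,\infty)$ a *local kernel* if $k(0)=1$, $k$ is twice continuously differentiable on $[0,\infty)$, and $k,k',k''$ are $O((1+t)^{-4})$. Examples are $e^{-t}$ and $e^{-t^2}$. Given positions $0\le x_1<\dots<x_n\le1$ and $\theta>0$, set

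$$K_{ij}=k(\theta|x_i-x_j|),\qquad P_{ij}=1-K_{ij},\qquad H=I-\tfrac1n\mathbf 1\mathbf 1^T .$$

As in Section 3 of Diaconis, Goel and Holmes (2008), MDS diagonalizes $-\frac12HPH=\frac12HKH$. This is also kernel principal components analysis.

We use the inner product $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $HKH$ on the vectors of mean zero, with orthonormal eigenvectors $f_1,f_2,\dots$. The *$d$-dimensional plot* is the empirical distribution of the $n$ points $(f_1(i),\dots,f_d(i))$. Unless stated otherwise, $d=2$.

Every plot is *standardized*: it has mean zero and identity covariance. Convergence of plots means convergence in the Wasserstein distance $W_2$, for suitable signs of the eigenvectors. MDS usually multiplies $f_j$ by $\sqrt{\lambda_j}$. In our examples $\lambda_2/\lambda_1\to1$, so asymptotically this only dilates the picture.

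## 2. A model for the positions.

Put $x_0=0$. We call the positions *$\delta$-regular* if $x_n=1$ and

$$|n(x_i-x_{i-1})-1|\le\delta,\qquad 1\le i\le n.$$

Equal spacing is the case $\delta=0$. Our task is to choose positions that produce a given target distribution.

It is enough to treat standardized targets $\sum_{i=1}^Np_i\delta_{y_i}$ whose atoms $y_i\in\mathbb R^2$ are pairwise linearly independent. Indeed, any standardized law can be approximated by a finitely supported one with $N\ge3$. A small generic displacement of the atoms, followed by an affine map close to the identity, then gives a target of this kind.

Rotate the plane so that no atom lies on the horizontal axis. Number the atoms $y_i=(a_i,b_i)$ by increasing angle in $(-\pi,\pi)$. There is an index $m$ with $b_i<0$ for $i\le m$ and $b_i>0$ for $i>m$. For $1\le i<N$,

$$G_i=-\sum_{l\le i}p_lb_l>0,\qquad \Delta_i=a_ib_{i+1}-a_{i+1}b_i>0. \tag{2.1}$$

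The first inequality holds because the $b_i$ have mean zero and change sign once. The second holds because the origin is interior to the convex hull of the atoms, so that consecutive angles differ by less than $\pi$. Set $G_0=G_N=0$.

The next lemma builds a matrix from its intended null vectors. This device comes from work on Colin de Verdière matrices [Lovász (2001), Lovász and Schrijver (2017)].

**LEMMA 2.1.** *Suppose $p_i=1/N$. Let $J$ be the symmetric tridiagonal matrix with $J_{i,i+1}=\beta_i=G_i/\Delta_i$ and with diagonal chosen so that $Jb=0$. Then $u^TJu\le0$ for every $u$ of mean zero, with equality exactly on the span of $a$ and $b$.*

PROOF. Since $Jb=0$,

$$b_i(Ja)_i=b_i(Ja)_i-a_i(Jb)_i=G_{i-1}-G_i=b_i/N.$$

Thus $Ja=\mathbf 1/N$. For $u$ of mean zero, subtracting a multiple of $a$ therefore leaves $u^TJu$ unchanged. As $\Delta_m\ne0$, we can arrange in this way that $u_m/b_m=u_{m+1}/b_{m+1}$. The equation $Jb=0$ also gives

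$$u^TJu=-\sum_{i<N}\beta_ib_ib_{i+1}\Big(\frac{u_{i+1}}{b_{i+1}}-\frac{u_i}{b_i}\Big)^2 . \tag{2.2}$$

The term $i=m$ now vanishes, and $b_ib_{i+1}>0$ in all the others. So the form is nonpositive, and it is zero only if the modified $u$ is a multiple of $b$. $\square$

The eigenvalues of $J$ itself are simple. It is double centering that allows both coordinates of the target to become leading eigenvectors.

## 3. Analysis of the model.

### 3.1. *Prescribing the plot.*

The matrix $J$ can be realized by close pairs of legislators. The distances within pairs set its diagonal, and the distances between pairs set the other entries.

**THEOREM 3.1.** *Let $k(t)=e^{-t}$ and $\varepsilon>0$. Let $y_1,\dots,y_N\in\mathbb R^2$ have a standardized empirical distribution. There are $\theta>0$ and $2N$ positions such that $\lambda_1>\lambda_2>\lambda_3$ and $\lambda_2/\lambda_1>1-\varepsilon$, and such that, after renumbering the $y_i$ and choosing signs, legislators $2i-1$ and $2i$ are both plotted within $\varepsilon$ of $y_i$.*

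The matrix $K$ is totally nonnegative for all positions when $k(t)=e^{-t}$. Total positivity therefore cannot by itself force a horseshoe after double centering.

The positions in Theorem 3.1 are far from equally spaced. Our main result shows that very little irregularity is needed. Let $\omega\approx8.99$ be the least positive root of $\tan(\omega/2)=\omega/2$, and let $\nu_*$ be the law of

$$\Big(\sqrt2\sin2\pi x,\ \ c\,[\cos(\omega(x-\tfrac12))-\cos(\omega/2)]\Big),\qquad x\text{ uniform on }[0,1],$$

where $c$ normalizes the second coordinate. This is the form the horseshoe takes at small bandwidth: its tips curl in and meet at the origin.

**THEOREM 3.2.** *Let $k$ be a local kernel. Suppose that $\theta_n\to\infty$ and $\theta_n/n\to0$, and consider sequences of $\delta_n$-regular positions.*

1. *If $\delta_n\theta_n^2\to0$, the plots converge to $\nu_*$.*
2. *If $\delta_n\theta_n^2$ is bounded, every subsequential limit of the plots is carried by a curve of finite length.*
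3. *If $\delta_n\theta_n^2\to\infty$, every standardized law on $\mathbb R^2$ is the limit of the plots of some such sequence. The sequence can be chosen with $\lambda_1>\lambda_2>\lambda_3$ for large $n$ and $\lambda_2/\lambda_1\to1$.*

Since all plots are standardized, part 3 describes the set of limits completely. Part 2 shows that its condition on $\delta_n$ cannot be weakened.

### 3.2. *Plots that cannot occur.*

For the exponential kernel, both the restriction to two dimensions and the growth of $\theta$ are necessary, even if the positions are unrestricted.

**THEOREM 3.3.** *Let $k(t)=e^{-t}$, and consider any sequence of positions and parameters $\theta_n>0$, with $n\to\infty$.*

1. *Every weak subsequential limit of the three-dimensional plots is singular with respect to Lebesgue measure on at least one of the half-spaces $\{y_1>0\}$, $\{y_1<0\}$. In particular, no such limit has a density.*
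2. *If $\theta_n$ is bounded, every weak subsequential limit of the two-dimensional plots is singular.*

Thus the standard Gaussian law is a limiting plot in the plane, but not in three dimensions.

## 4. Connecting the examples to voting data.

In the cut-point model of Diaconis, Goel and Holmes (2008), each bill splits the legislature at an independent uniform point. The fraction of bills on which legislators $i$ and $j$ disagree tends almost surely to $|x_i-x_j|$. The two leading eigenvalues in our examples are simple, so their plots depend continuously on the distances. Each example therefore arises, to any accuracy, from sufficiently many roll calls in that model.

The positions do not have to be chosen by design.

**COROLLARY 4.1.** *Let $k$ be a local kernel, let the positions be $n$ independent uniform points, and suppose $\theta_n^2/\sqrt n\to\tau\in(0,\infty)$. For every standardized law $\nu$ on $\mathbb R^2$ and every $\varepsilon>0$, the probability that the plot is within $\varepsilon$ of $\nu$, up to signs, has a positive lower limit.*

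The proof is in the Appendix. The limiting operator here is a Schrödinger operator with white noise potential [see Dumaz and Labbé (2020)], restricted to functions of mean zero.

These results do not conflict with the analysis of the House votes, which used $\theta=1$ and found $\lambda_2/\lambda_1\approx0.06$. Nor do they say that the latent order is lost. In Theorem 3.1 it is the order of the target points by angle about the origin.

**Summary.** When $1\ll\theta\ll n$, the horseshoe withstands relative spacing errors much smaller than $\theta^{-2}$. Errors much larger than $\theta^{-2}$ can turn it into any standardized planar distribution. For the exponential kernel at unrestricted bandwidth, three is the first dimension in which a latent line constrains the limiting normalized plot.

## APPENDIX: PROOFS FOR SECTIONS 3 AND 4

We begin with a standard variational lemma and use it to prove Theorem 3.1. Theorem A.1 then identifies the continuum limit of nearly equal spacing, and Theorem A.2 solves the inverse problem for that limit. Together they give Theorem 3.2. A covering lemma leads to Theorem 3.3.

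We identify $v\in\mathbb R^n$ with the function equal to $v_i$ on $((i-1)/n,i/n]$ and zero outside $(0,1]$. Quadratic forms are closed and bounded below, with discrete spectrum listed in increasing order.

**LEMMA A.1.** *Let $E_l$ and $E$ be forms on subspaces $X_l$ and $X$ of $L^2(0,1)$, with eigenvalues $e_{l,j}$ and $e_j$. Assume the following.*

(a) *If $\|v_l\|$ and $E_l(v_l)$ are bounded above along a subsequence, then along a further subsequence $v_l\to v\in X$ in $L^2$ and $E(v)\le\liminf E_l(v_l)$.*

(b) *There are linear maps $\Pi_l:X\to X_l$ with $\Pi_lv\to v$ and $\limsup E_l(\Pi_lv)\le E(v)$.*

*Then $e_{l,j}\to e_j$ for every finite $j\le\dim X$. Every subsequence has a further subsequence along which the first $j$ orthonormal eigenvectors of $E_l$ converge to corresponding eigenvectors of $E$.*

PROOF. By (a) and (b), $E_l(\Pi_lv)\to E(v)$. Polarization and the min-max principle give $\limsup e_{l,j}\le e_j$. By (a), the first $j$ eigenvectors have orthonormal subsequential limits $u_1,\dots,u_j$, with $E(u_i)\le\liminf e_{l,i}\le e_i$. By induction on $i$, the Rayleigh principle shows that $u_i$ is an $i$th eigenvector and that equality holds. $\square$

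One special case is first order perturbation theory. Suppose $B\ge0$ has null space $Z$, and bounded forms $W_s$ converge in norm to $W$ as $s\downarrow0$. The lemma applies to $B/s+W_s$, with limit $W$ restricted to $Z$. The eigenvalues beyond the first $\dim Z$ tend to infinity.

PROOF OF THEOREM 3.1. Prepare the target as in Section 2 and take $J$ from Lemma 2.1. Let $u_1,u_2$ be the coordinate vectors of the target before the rotation. They span the same space as $a,b$.

The atoms are pairwise independent, so the entrywise products $u_1^2,u_1u_2,u_2^2$ are linearly independent. Hence there is a diagonal matrix $W$ whose form on this space is $\operatorname{diag}(1,0)$ in the basis $u_1,u_2$. For small $s>0$, the two largest eigenvalues of the form of $J'=J+sW$ on mean zero vectors are simple, with eigenvectors as close to $u_1,u_2$ as we wish.

Fix such an $s$ and a number $\gamma>\max_iJ'_{ii}$. For small $\eta>0$, set $x_1=0$ and

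$$\theta(x_{2i}-x_{2i-1})=\eta(\gamma-J'_{ii}),\qquad \theta(x_{2i+1}-x_{2i})=-\log(\eta\beta_i/2),$$

with $\theta$ chosen so that $x_{2N}=1$. Then $K=K_0+\eta K_1+O(\eta^2)$, where $K_0$ is block diagonal with $2\times2$ blocks of ones. The eigenvalues of $K_0$ are $2$ and $0$. The eigenvalue $2$ belongs to the vectors $v$ obtained by repeating each entry of some $u\in\mathbb R^N$, and for these

$$v^TK_1v=2u^T(J'-\gamma I)u.$$

Apply first order perturbation theory to $(2I-K)/\eta$ on the vectors of mean zero, and take $\eta$ small. $\square$

For the continuum limit, put $m_0=\int_0^\infty k(t)\,dt$ and $m_2=\int_0^\infty t^2k(t)\,dt$. Let

$$X=\Big\{v\in H_0^1(0,1):\int v=0\Big\}.$$

For bounded measurable $U$, define on $X$

$$E_U(v)=m_2\int v'^2-4m_0\int Uvv'.$$

The last term is at most $4m_0\|U\|_\infty\|v\|\|v'\|$ in absolute value. If the $U_l$ are uniformly bounded and tend to $U$ in $L^2$, then Lemma A.1 applies to $E_{U_l}$ and $E_U$. Indeed, a sequence as in (a) is bounded in $H^1$, so a subsequence converges uniformly, with weakly convergent derivatives. We call this *continuity in $U$*.

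The next theorem is in the tradition of Kac, Murdock and Szegő (1953). Its proof uses the variational method, as applied to graph Laplacians by García Trillos and Slepčev (2018).

**THEOREM A.1.** *Let $k$ be a local kernel, with $\theta\to\infty$ and $\rho=n/\theta\to\infty$. Suppose that the step functions $U_n$ with values $\theta^2(x_i-i/n)$ converge uniformly to a continuous function $U$ on $[0,1]$. Let $\sigma=\sum_{r\in\mathbb Z}k(|r|/\rho)$. Then the forms*

$$E_n(v)=\frac{\theta^2}{\rho}\langle v,(\sigma I-K)v\rangle$$

*on vectors of mean zero satisfy the hypotheses of Lemma A.1, with limit $E_U$.*

PROOF. Write $t_r=r/\rho$ and $T_yv=v(\cdot+y)$. For equal spacing the form is

$$Q_n(v)=\frac{\theta^2}{\rho}\sum_{r\ge1}k(t_r)d_r^2,\qquad d_r=\|T_{r/n}v-v\|.$$

Choose $\alpha>0$ with $k\ge1/2$ on $[0,2\alpha]$, and let $R=\lfloor\alpha\rho\rfloor$. Averaging $d_r^2\le2d_s^2+2d_{r+s}^2$ over $1\le s\le R$ gives $d_r^2\le CQ_n(v)/\theta^2$ for $r\le R$. The sequence $d_r$ is subadditive, and $\|T_yv-v\|^2$ is linear in $y$ between multiples of $1/n$. Therefore

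$$\|T_yv-v\|\le C(|y|+1/\theta)\,Q_n(v)^{1/2}\qquad\text{for all }y. \tag{A-1}$$

Now $\theta(x_{i+r}-x_i)=t_r+(U_{n,i+r}-U_{n,i})/\theta$. Taylor's formula and a change of variable in the linear term give

$$E_n(v)=Q_n(v)-2\langle U_nv,D_nv\rangle+R_n(v), \tag{A-2}$$

where

$$D_n=-\frac\theta\rho\sum_{r\ge1}k'(t_r)(T_{r/n}-T_{-r/n})$$

and

$$|R_n(v)|\le\frac C\rho\sum_{r\ge1}(1+t_r)^{-4}\int(T_{r/n}U_n-U_n)^2\,|v|\,|T_{r/n}v| .$$

Split the last sum at $t_r=\sqrt\theta$. Uniform continuity of $U$ handles the first part and summability handles the second, so $R_n(v)=o(1)\|v\|^2$ uniformly in $v$. By (A-1), $\|D_nv\|\le CQ_n(v)^{1/2}$. Hence $E_n(v)\ge\frac12Q_n(v)-C\|v\|^2$.

Let $v_n$ be as in (a). Then $Q_n(v_n)$ is bounded. By (A-1) and the Kolmogorov–Riesz theorem, a subsequence converges in $L^2$ to some $v$ with $\|T_yv-v\|\le C|y|$. Thus $v\in H^1(\mathbb R)$. It vanishes outside $[0,1]$ and has mean zero, so $v\in X$.

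The operator $D_n$ is antisymmetric, and $D_n\varphi\to2m_0\varphi'$ in $L^2$ for $\varphi\in C_c^\infty(\mathbb R)$. The bounded sequence $D_nv_n$ therefore converges weakly to $2m_0v'$. So the middle term of (A-2) tends to $-4m_0\int Uvv'$. The form $Q_n$ has Fourier multiplier

$$\frac{4\theta^2}{\rho}\sum_{r\ge1}k(t_r)\sin^2\frac{\xi t_r}{2\theta}\longrightarrow m_2\xi^2,$$

and Fatou's lemma gives $\liminf Q_n(v_n)\ge m_2\|v'\|^2$. This proves (a).

For (b), let $\Pi_n$ average over the cells $((i-1)/n,i/n]$. It preserves the mean, is a contraction and commutes with $T_{r/n}$. Hence

$$Q_n(\Pi_nv)\le\rho^{-1}\sum_{r\ge1}k(t_r)t_r^2\,\|v'\|^2\longrightarrow m_2\|v'\|^2 .$$

The other terms of (A-2) converge as before. $\square$

We turn to the inverse problem. The eigenfunctions constructed below trace a curve that spends time about $p_i$ near $y_i$, returns quickly to a small neighborhood of the origin, and turns there toward $y_{i+1}$.

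**THEOREM A.2.** *Let $\nu$ be a standardized law on $\mathbb R^2$ and let $\varepsilon>0$. There is a smooth $U$ with $U(0)=U(1)=0$ such that the eigenvalues of $E_U$ satisfy $e_1<e_2<e_3$, and its first two eigenfunctions, suitably signed, have joint law within $\varepsilon$ of $\nu$.*

PROOF. We may take $\nu$ to be a finite target as in Section 2, and we work in the rotated coordinates. Put $z_i=p_1+\dots+p_i$, $z_0=0$, $I_i=[z_{i-1},z_i]$ and $z=z_m$. Let $\gamma_0=\gamma_m=\gamma_N=0$, and for the other indices let

$$\gamma_i=2G_ib_ib_{i+1}/\Delta_i>0 .$$

*The second coordinate.* For small $\eta>0$, define on $I_i$

$$g(x)=\operatorname{sgn}(b_i)\min\Big\{\ell_i,\ \frac{x-z_{i-1}}\eta+\eta^2\gamma_{i-1},\ \frac{z_i-x}\eta+\eta^2\gamma_i\Big\},$$

where $\ell_i=|b_i|+O(\eta)$ is chosen so that $\int_{I_i}g=p_ib_i$. The function $g$ is continuous and piecewise linear, with mean zero. It vanishes only at $0,z,1$, and it equals $(x-z)/\eta$ near $z$. Its sloping pieces have length $O(\eta)$. The function $G(x)=-\int_0^xg$ satisfies $G(z_i)=G_i$.

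*The first coordinate.* On each of $(0,z)$ and $(z,1)$, let

$$f=qg,\qquad q'=-\eta G/g^2 . \tag{A-3}$$

Fix the two constants by taking $q=a_1/b_1$ at the midpoint of $I_1$ and $q=a_N/b_N$ at the midpoint of $I_N$.

The change in $q$ over the flat pieces of $g$ is $O(\eta)$. On the sloping pieces at $0$ and $1$ we have $q'=-\eta^2/2$. Over the two sloping pieces at $z_i$, for $i\ne0,m,N$, direct integration shows that $q$ decreases by

$$(G_i+O(\eta))\Big(\frac2{\gamma_i}-\frac{\eta^2}{\ell_i}-\frac{\eta^2}{\ell_{i+1}}\Big)=\frac{a_i}{b_i}-\frac{a_{i+1}}{b_{i+1}}+O(\eta).$$

On the two sloping pieces at $z$ we have $G(x)=G_m-(x-z)^2/(2\eta)$, and so

$$f(x)=\eta^2G_m+\tfrac12\eta(x-z)^2+\alpha_\pm g(x). \tag{A-4}$$

Here the constants $\alpha_\pm$ differ by $O(\eta^2)$ from the values of $q$ at the far ends of these pieces.

It follows that $f\in H_0^1$ and $f(z)>0$. As $\eta\to0$, the pair $(f,g)$ is uniformly bounded and tends to $y_i$ on the interior of $I_i$. In particular $\int f\to0$. Since $\int_z^1g=G_m>0$, adding a constant of size $o(1)$ to $q$ on $(z,1)$ makes $\int f=0$ and preserves all these properties.

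*The potential.* By (A-3), $gf'-fg'=-\eta G$. Thus $f''=\eta$ away from $z$ and the corners of $g$. At a corner of $g$, the jumps of the derivatives satisfy $g[f']=f[g']$.

Let $V$ be the signed measure with mass $-[g']/g$ at each corner of $g$ in $(0,1)$ and mass $-[f']/f$ at $z$. Using (A-4) and $g(z)=0$, we obtain

$$f''+fV=\eta,\qquad g''+gV=0$$

as distributions on $(0,1)$. Therefore $f$ and $g$ are in the null space of the bilinear form

$$B(u,v)=\int u'v'-\int uv\,dV\qquad\text{on }X.$$

We claim that $B\ge0$ and that there are no other null vectors. As $f(z)\ne0$, any $u\in X$ can be written $u=\alpha f+w$, with $w\in X$ and $w(z)=0$. Integration by parts on $(0,z)$ and $(z,1)$ gives Jacobi's identity

$$B(u,u)=B(w,w)=\int g^2\big((w/g)'\big)^2\ge0.$$

The boundary terms $w^2g'/g$ vanish because $w(x)^2=o(|x-x_*|)$ at $x_*=0,z,1$. Equality forces $w/g$ to be constant on each of the two intervals. The constants agree because $\int w=0$. This proves the claim.

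*Separating the eigenvalues.* The Gram matrix of $f,g$ tends to the identity. Multiply $(f,g)$ by its inverse square root and undo the rotation. For small $\eta$, this gives an orthonormal basis $u_1,u_2$ of the null space with joint law within $\varepsilon/3$ of $\nu$. Fix such an $\eta$.

Since $f/g$ takes infinitely many values, $u_1^2,u_1u_2,u_2^2$ are linearly independent. Choose a continuous $W$ with $\int Wu_1^2=1$ and $\int Wu_1u_2=\int Wu_2^2=0$. By first order perturbation theory, for small $s>0$ the form $B(v,v)-s\int Wv^2$ has two simple lowest eigenvalues, and the joint law of their eigenfunctions is within $2\varepsilon/3$ of $\nu$. This form is $E_U/m_2$ for the bounded function

$$U(x)=-\frac{m_2}{2m_0}\Big(V([0,x])+s\int_0^xW\Big).$$

By continuity in $U$, we may replace $U$ by a smooth function vanishing at both ends. $\square$

PROOF OF THEOREM 3.2. The eigenvectors of $E_n$ are the $f_j$, and $\lambda_j=\sigma-\rho e_{n,j}/\theta^2$ with $\sigma\sim2m_0\rho$. Convergence of eigenvectors in $L^2$ implies convergence of plots in $W_2$.

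In part 1, $U_n\to0$ uniformly. The eigenfunctions of $E_0$ solve $v''+\omega^2v=\text{constant}$ for some $\omega>0$, vanish at the ends and have mean zero. Those odd about $1/2$ have $\omega=2\pi,4\pi,\dots$. The even ones are $\cos(\omega(x-\frac12))-\cos(\omega/2)$ with $\tan(\omega/2)=\omega/2$. The least positive root lies between $2\pi$ and $3\pi$. So the two lowest eigenvalues are simple, their eigenfunctions have law $\nu_*$, and Theorem A.1 applies.

In part 2, the increments of $U_n$ are $O(1/n)$. By the Arzelà–Ascoli theorem, every subsequence has a further one to which Theorem A.1 applies. Each limiting plot is then the law of a pair of $H^1$ functions, and such a pair traces a curve of finite length.

In part 3, take $U$ from Theorem A.2 and set

$$x_i=i/n+\theta_n^{-2}U(i/n).$$

For large $n$ these positions are increasing and $\|U'\|_\infty\theta_n^{-2}$-regular, hence $\delta_n$-regular. By Theorem A.1, for large $n$ the plot is within $2\varepsilon$ of $\nu$, and we have $\lambda_1>\lambda_2>\lambda_3$ and $\lambda_2/\lambda_1>1-\varepsilon$. Now let $\varepsilon$ tend to zero sufficiently slowly with $n$. $\square$

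PROOF OF COROLLARY 4.1. The uniform quantile process converges in law to a Brownian bridge $B^0$. By Skorokhod's representation, we may assume that $U_n\to\tau B^0$ uniformly, almost surely.

Consider the continuous functions $U$ vanishing at the ends for which $e_1<e_2<e_3$ and the first two eigenfunctions have law at distance less than $\varepsilon$ from $\nu$, up to signs. This set is open by continuity in $U$ and nonempty by Theorem A.2. The bridge has full support, so $\tau B^0$ lies in the set with positive probability. Theorem A.1 and Fatou's lemma finish the proof. $\square$

It remains to prove Theorem 3.3. For a vector-valued function $\Psi$, we write $L(\Psi)$ for the sum of a form $L$ over its coordinates.

**LEMMA A.2.** *Let $\pi$ be a probability on $\{1,\dots,n\}$ and let $L(\psi)=\sum_{i<n}c_i(\psi_{i+1}-\psi_i)^2$, with all $c_i>0$. Suppose that every four-dimensional subspace contains some $\psi\ne0$ with $L(\psi)\ge\sum_i\pi_i\psi_i^2$. Let $\Psi:\{1,\dots,n\}\to\mathbb R^d$, and let $M\ge3$ and $N\ge1$ be integers. Apart from a set of $\pi$-mass at most $13/M$, the indices can be covered by at most $MN$ sets whose images under $\Psi$ have diameters $r_l$ satisfying*

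$$\sum_l r_l^2\le2ML(\Psi)/N.$$

PROOF. Place index $i$ at the point $\sum_{j<i}1/c_j$ of the real line and interpolate linearly, so that $L(\psi)=\int\psi'^2$. For $1\le j<M$, let $q_j$ be the least point with $\pi(-\infty,q_j]\ge j/M$. Each open gap between consecutive quantiles has mass at most $1/M$, as does each of the two open tails. Each closed gap has mass at least $1/M$.

Call a gap long if its length exceeds $2M$. Given three successive long gaps, form the trapezoid that rises from 0 to 1 across the first and falls to 0 across the third. It satisfies $L(\psi)<1/M\le\sum\pi_i\psi_i^2$. Twelve long gaps would give four such trapezoids, orthogonal for both forms, contrary to the hypothesis.

Discard the tails and the at most eleven long open gaps. What remains is covered by fewer than $M$ closed intervals of length at most $2M$, with disjoint interiors. Some of them may be single points. Cut each into $N$ equal pieces. On a piece $I$, the Cauchy–Schwarz inequality bounds the squared diameter by $(2M/N)\int_I|\Psi'|^2$. Sum over the pieces. $\square$

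PROOF OF THEOREM 3.3. Put $s_i=\theta(x_{i+1}-x_i)$. The matrix $K$ is the covariance of a Gaussian Markov chain, and its inverse is tridiagonal. Explicitly,

$$u^TK^{-1}u=\sum_{i<n}\frac{(u_{i+1}-u_i)^2}{2\sinh s_i}+\frac12\sum_{i\le n}\Big(\tanh\frac{s_{i-1}}2+\tanh\frac{s_i}2\Big)u_i^2, \tag{A-5}$$

where $s_0=s_n=\infty$.

We record two facts. First, $g_j=Kf_j/\lambda_j$ equals $f_j+c_j\mathbf 1$ for a constant $c_j$, and so

$$\langle g_j,K^{-1}g_j\rangle=1/\lambda_j,\qquad\|g_j\|\ge1. \tag{A-6}$$

Second, by interlacing, the $(j+1)$st largest eigenvalue of $K$ is at most $\lambda_j$. Hence every subspace of dimension $j+1$ contains some $u\neq0$ with

$$\langle u,K^{-1}u\rangle\ge\|u\|^2/\lambda_j. \tag{A-7}$$

*Part 1.* Passing to a subsequence and reflecting, we may assume that $c_1\ge0$. Let $h>0$ be the unit Perron vector of $K$, with eigenvalue $\kappa>\lambda_1$. Define

$$\pi_i=h_i^2/n,\qquad L(\psi)=\frac{\langle h\psi,(K^{-1}-\kappa^{-1}I)h\psi\rangle}{\lambda_3^{-1}-\kappa^{-1}},\qquad\Psi=(g_1,g_2,g_3)/h.$$

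As in (2.2), $L$ is a sum of squared increments with positive coefficients. By (A-7), Lemma A.2 applies, and by (A-6), $L(\Psi)\le3$.

Legislator $i$ is plotted at $h_i\Psi(i)-(c_1,c_2,c_3)$. Fix $A>1$. The legislators with $h_i\le A$ in the $l$th covering set are therefore plotted within distance $Ar_l$ of a single straight line. We obtain at most $MN$ tubes, whose squared radii sum to at most $6A^2M/N$. The fraction of legislators who have $h_i\ge1/A$ and are plotted outside these tubes is at most $A^{-2}+13A^2/M$.

Next we show that $h$ is seldom small where $f_1$ is bounded below by a positive constant. For $t\geq0$ let

$$w_t=(f_1-th)^+,\qquad\beta_t=\langle w_t,h\rangle\le1,\qquad\alpha_t=\frac{\langle w_t,\mathbf 1\rangle}{\langle h,\mathbf 1\rangle}\ge\langle w_t,\mathbf 1\rangle .$$

Since $K$ has positive entries and $c_1\ge0$,

$$Kw_t\ge K(f_1-th)\ge\lambda_1(f_1-th)-t(\kappa-\lambda_1)h .$$

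Thus $\langle w_t,(K-\lambda_1I)w_t\rangle\ge-t(\kappa-\lambda_1)\beta_t$.

The vector $w_t-\alpha_th$ has mean zero, so the form of $K-\lambda_1I$ is nonpositive on it. Expanding and dividing by $\kappa-\lambda_1$ gives $\alpha_t^2\le(2\alpha_t+t)\beta_t$. For $t\ge1$ this implies

$$\langle w_t,\mathbf 1\rangle^2\le9t\beta_t.$$

The left side is nonincreasing in $t$, and $\int_0^\infty\beta_t\,dt=\|f_1^+\|^2/2\le1/2$. Dividing by $t$ and integrating over $[1,\sqrt A]$, we find

$$\langle w_{\sqrt A},\mathbf 1\rangle\le3/\sqrt{\log A}.$$

Let $\varepsilon>A^{-1/2}$. If $f_1(i)>\varepsilon$ and $h_i<1/A$, then $w_{\sqrt A}(i)>\varepsilon-A^{-1/2}$. The plot therefore gives mass at most

$$\zeta=A^{-2}+\frac{13A^2}M+\frac3{(\varepsilon-A^{-1/2})\sqrt{\log A}}$$

to the part of $\{y_1>\varepsilon\}$ outside the tubes.

Let $\nu$ be a weak limit, and let $O=\{y:|y|<R,\ y_1>\varepsilon\}$. The number of tubes and their radii are bounded independently of $n$. Along a subsequence, the axes and radii of the tubes that meet $O$ therefore converge. If $Z$ is the union of the limiting closed tubes, the portmanteau theorem gives $\nu(O\setminus Z)\le\zeta$. The volume of $O\cap Z$ is at most $CRA^2M/N$, with $C$ an absolute constant.

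Choosing $A$, then $M$, then $N$ makes both bounds arbitrarily small. So $\nu$ is singular on every such $O$, and hence on $\{y_1>0\}$. Finally, $\nu$ has mean zero because the second moments of the plots are bounded. If it had a density, it would give positive mass to this half-space, a contradiction.

*Part 2.* Let $L_0(u)$ be $1/n$ times the first sum in (A-5). The coefficients in the second sum, including the factor $\frac12$, total at most $1+\theta/2$. If the first entry of $u$ is zero, the Cauchy–Schwarz inequality gives $\max_iu_i^2\le2n\sinh(\theta)L_0(u)$. For such $u$ and bounded $\theta$,

$$\langle u,K^{-1}u\rangle\le CL_0(u).$$

Every four-dimensional subspace contains a three-dimensional subspace of these vectors. By (A-7), Lemma A.2 applies to $L=C\lambda_2L_0$, with $\pi$ uniform. Take $\Psi=(f_1,f_2)$. By (A-6), $L_0(f_j)=L_0(g_j)\le1/\lambda_j$, so $L(\Psi)\le2C$.

Apart from mass $13/M$, the plot is therefore covered by at most $MN$ disks whose squared radii sum to at most $4CM/N$. Pass to the limit as in part 1, and take $M$ and then $N$ large. $\square$

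## REFERENCES

COIFMAN, R. R. and LAFON, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.* **21** 5–30.

DE LEEUW, J. (2007). A horseshoe for multidimensional scaling. Preprint, Dept. Statistics, UCLA.

DIACONIS, P., GOEL, S. and HOLMES, S. (2008). Horseshoes in multidimensional scaling and local kernel methods. *Ann. Appl. Statist.* **2** 777–807.

DUMAZ, L. and LABBÉ, C. (2020). Localization of the continuous Anderson Hamiltonian in 1-d. *Probab. Theory Related Fields* **176** 353–419.

GARCÍA TRILLOS, N. and SLEPČEV, D. (2018). A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* **45** 239–281.

KAC, M., MURDOCK, W. L. and SZEGŐ, G. (1953). On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.* **2** 767–800.

LOVÁSZ, L. (2001). Steinitz representations of polyhedra and the Colin de Verdière number. *J. Combin. Theory Ser. B* **82** 223–236.

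LOVÁSZ, L. and SCHRIJVER, A. (2017). Nullspace embeddings for outerplanar graphs. In *A Journey Through Discrete Mathematics*. Springer, Cham.

RECANATI, A., KERDREUX, T. and D'ASPREMONT, A. (2018). Reconstructing latent orderings by spectral clustering. arXiv:1807.07122.

SHI, T., BELKIN, M. and YU, B. (2009). Data spectroscopy: Eigenspaces of convolution operators and clustering. *Ann. Statist.* **37** 3960–3984.
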